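\documentclass[pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Equivalence of barren plateaus, cost concentration and narrow gorges\\ from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameterized quantum circuits are hard to train when their cost landscapes are flat. Arrasmith, Holmes, Cerezo and Coles showed that three notions of flatness coincide: barren plateaus, exponential cost concentration and, when a deep minimum exists, narrow gorges. That concentration implies a barren plateau follows from the parameter shift rule and the triangle inequality. The other direction has been proved with line integrals of covariances, with Fourier series, and by tensorizing the variance. We show that these tools can be dropped, because the two ingredients of the easy direction also prove the hard one. The argument takes a few lines, improves the original bounds, and works in every $L^p$ norm. We also prove the passage from a narrow gorge back to a small variance without any bound on the observables.
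\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms tune the angles of a parameterized quantum circuit (PQC) to minimize a cost function. The cost is estimated from finitely many shots, so training is efficient only if the landscape has features large enough to resolve.

This can fail in three ways. On a \textit{barren plateau}, the partial derivatives of the cost have exponentially small variance~\cite{mcclean}. Under \textit{cost concentration}, the cost itself has exponentially small variance. In a \textit{narrow gorge}, good parameters exist but fill an exponentially small fraction of the space~\cite{cerezo}. The main theorem of Arrasmith, Holmes, Cerezo and Coles~\cite[Theorem 2]{ahcc} says that these conditions are equivalent, the last one provided that a deep minimum exists. It justifies the now common practice of diagnosing barren plateaus from the cost variance alone~\cite{review}. Shorter comparisons of the cost and gradient variances were later found, in related settings, by Napp~\cite{napp} and by Miao and Barthel~\cite{miao}.

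In this work we give a more elementary proof. Let $\sigma$ denote the standard deviation over the angles $\thv$, and let $d(\vv)=\sigma[C(\thv+\vv)-C(\thv)]$ be the distance between the cost $C$ and its translate by $\vv$. The equivalence of barren plateaus and concentration is the pair of chains
\begin{align}
\sigma[\partial_jC]&=\tfrac12\,d(\pi\hat e_j)\le\sigma[C],\label{eq:easy}\\
\sigma[C]&\le\max_{\vv}d(\vv)\le2\sum_j\sigma[\partial_jC].\label{eq:hard}
\end{align}
The parameter shift rule gives $d$ exactly along each coordinate axis, and every translation is a sum of one move along each axis. Everything else in these chains is the triangle inequality.

Section~\ref{sec:background} fixes the setting and reviews the earlier proofs. Section~\ref{sec:results} presents the results, Section~\ref{sec:examples} tests them on two solvable landscapes, and Section~\ref{sec:discussion} compares the methods. The appendices complete the proofs, which rely on none of the cited results.

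\section{Background}\label{sec:background}

We adopt the setting and definitions of Ref.~\cite{ahcc}. A function of the qubit number $n$ is called \textit{exponentially small} if it lies in $\mathcal O(b^{-n})$ for some $b>1$. This property survives multiplication by a polynomial in $n$.

\subsection{Costs and Circuits}

The cost has the form
\begin{equation}\label{eq:cost}
C(\thv)=\sum_{i=1}^Sa_i\Tr[U(\thv)\rho_iU^\dagger(\thv)O_i],
\end{equation}
with real weights $a_i$, states $\rho_i$ and Hermitian operators $O_i$. No bound on $S$, $a_i$ or $O_i$ is assumed. The circuit is
\begin{equation}\label{eq:pqc}
U(\thv)=\prod_{l=1}^me^{-i\theta_lH_l/2}W_l,
\end{equation}
where each $W_l$ is a fixed unitary, each $H_l$ is Hermitian with $H_l^2=I$, and $m\in\mathcal O(\poly(n))$.

The cost is $2\pi$-periodic in each angle. Unless indicated otherwise, means and variances refer to a uniform point $\thv$ of the torus $(\mathbb R/2\pi\mathbb Z)^m$, whose diameter is $L_{\max}=\pi\sqrt m$. We write $\hat e_j$ for the $j$th coordinate vector.

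Ref.~\cite{ahcc} writes the gates both with and without the factor $1/2$. Omitting it replaces $C(\thv)$ by $C(2\thv)$. This preserves the distribution of the cost and multiplies the variance of each derivative by four, so the definitions below are unaffected.

\subsection{Barren Plateaus}

\begin{definition}[Barren Plateau]
The cost has a barren plateau if there is an exponentially small $F(n)$ such that $\Var[\partial_jC]\le F(n)$ for all $j$.
\end{definition}

Known causes include deep random circuits~\cite{mcclean}, global observables~\cite{cerezo} and noise~\cite{wang}. The cause plays no role in what follows.

\subsection{Cost Concentration and Narrow Gorges}

\begin{definition}[Cost Concentration]
The cost is exponentially concentrated if $\Var[C]$ is exponentially small.
\end{definition}

\begin{definition}[Narrow Gorge]
The cost has a deep minimum if $\E[C]-\min C\ge\Delta(n)>0$ with $\Delta(n)\in\Omega(1/\poly(n))$. It has a narrow gorge if it has a deep minimum and there is an exponentially small $G(n)$ such that
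\begin{equation}\label{eq:tail}
P\big(|C-\E[C]|\ge\delta\big)\le\frac{G(n)}{\delta^2}\quad\text{for all }\delta>0.
\end{equation}
\end{definition}

Concentration gives Eq.~\eqref{eq:tail} by Chebyshev's inequality. The way back needs an argument, since a general random variable can obey such a tail bound and have infinite variance. That step is not spelled out in Ref.~\cite{ahcc}, and Lemma~\ref{lem:tail} supplies it.

\subsection{Earlier Proofs}

We know of three routes from small gradients to concentration.

The original proof~\cite{ahcc}, building on Ref.~\cite{gradfree}, writes a cost difference as a line integral of the gradient. Its second moment becomes a double integral of covariances, which is expanded in components and bounded by repeated use of the Cauchy--Schwarz inequality.

Napp~\cite[Appendix A]{napp} expands the cost in a multivariate Fourier series, differentiates it, and applies Parseval's theorem to both series. For the circuits in Eq.~\eqref{eq:pqc} the frequencies lie in $\{0,\pm1\}^m$~\cite{vidal}, and this method yields
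\begin{equation}\label{eq:sharp}
\max_j\Var[\partial_jC]\le\Var[C]\le\sum_j\Var[\partial_jC].
\end{equation}
This is the shortest earlier argument known to us.

Miao and Barthel~\cite{miao} prove an analogue of Eq.~\eqref{eq:sharp} for Haar-random gates and Riemannian gradients. They compute single-gate variances, and combine them through the law of total variance and an inequality of Efron--Stein type~\cite{efron}.

Related comparisons are known for a class of circuits made of Clifford gates and Pauli rotations~\cite{letcher} and for photonic circuits~\cite{photonic}.

\section{Results}\label{sec:results}

Write $\sigma[f]=\sqrt{\Var[f]}$. This is the $L^2$ norm of $f-\E[f]$, so it ignores additive constants and obeys the triangle inequality, for averages as well as for finite sums. It is also invariant under $\thv\to\thv+\vv$, because a translate of a uniform point is uniform. For $\vv\in\mathbb R^m$ set
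\begin{equation}
d(\vv)=\sigma[C(\thv+\vv)-C(\thv)].
\end{equation}
In every statement below, $C$ is any cost of the form in Eqs.~\eqref{eq:cost} and~\eqref{eq:pqc}.

\begin{lemma}\label{lem:axis}
For every $j$ and every real $t$,
\begin{equation}
d(t\hat e_j)=2\,|\sin(t/2)|\;\sigma[\partial_jC].
\end{equation}
\end{lemma}

This is the parameter shift rule~\cite{mitarai,schuld}, in the arbitrary-angle form of Mari, Bromley and Killoran~\cite{mari}, with $\sigma$ applied to both sides. It is derived in Appendix~\ref{app:axis}.

\subsection{From barren plateaus to cost concentration}

\begin{theorem}\label{thm:forward}
For every $\vv\in\mathbb R^m$,
\begin{align}
d(\vv)&\le\sum_j\min(|v_j|,2)\,\sigma[\partial_jC],\label{eq:d}\\
\sigma[C]&\le2\sum_j\sigma[\partial_jC].\label{eq:sigma}
\end{align}
In particular, suppose that $\Var[\partial_jC]\le F(n)$ for all $j$.
\begin{itemize}
\item For every distance $L$ and unit vector $\hat e$,
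\begin{equation}\label{eq:fixed}
\Var[C(\thv+L\hat e)-C(\thv)]\le mL^2F(n).
\end{equation}
\item For independent uniform points $\thv_A$ and $\thv_B$,
\begin{equation}\label{eq:random}
\Var[C(\thv_B)-C(\thv_A)]\le mL_{\max}^2F(n).
\end{equation}
The same bound holds if $\thv_B$ is held fixed.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:forward}, reaches $\vv$ one axis at a time and then averages over $\vv$. Splitting a translation into generators in this way is a standard device in the study of random walks on groups~\cite{diaconis}. Equations~\eqref{eq:fixed} and~\eqref{eq:random} are the bounds of Ref.~\cite[Theorem 1]{ahcc}, with $m$ in place of $m^2$.

\begin{corollary}\label{cor:forward}
A cost with a barren plateau is exponentially concentrated. If it also has a deep minimum, then it has a narrow gorge.
\end{corollary}

Indeed, Eq.~\eqref{eq:sigma} gives $\Var[C]\le4m^2F(n)$, which is exponentially small. Chebyshev's inequality then gives Eq.~\eqref{eq:tail} with $G(n)=4m^2F(n)$.

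\subsection{From cost concentration and narrow gorges to barren plateaus}

\begin{lemma}\label{lem:back}
For every $j$, we have $\sigma[\partial_jC]=\frac12d(\pi\hat e_j)\le\sigma[C]$.
\end{lemma}

The equality is Lemma~\ref{lem:axis} at $t=\pi$, and is the observation used for this direction in Ref.~\cite{ahcc}. The inequality holds because $d(\vv)\le\sigma[C(\thv+\vv)]+\sigma[C(\thv)]=2\sigma[C]$.

\begin{lemma}\label{lem:tail}
If Eq.~\eqref{eq:tail} holds, then $\Var[C]\le2(m+1)G(n)$.
\end{lemma}

The reason is that the cost never lies more than $3^{m/2}$ standard deviations from its mean, and integrating the tail bound loses only the logarithm of this range. Appendix~\ref{app:tail} gives the calculation. We now have the main theorem of Ref.~\cite{ahcc}.

\begin{theorem}\label{thm:main}
The following equivalences hold.
\begin{itemize}
\item The cost has a barren plateau if and only if it is exponentially concentrated.
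\item A cost with a deep minimum has a barren plateau if and only if it has a narrow gorge.
\end{itemize}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:forward} gives both forward implications. Conversely, a narrow gorge implies concentration by Lemma~\ref{lem:tail}, and concentration implies a barren plateau by Lemma~\ref{lem:back}.
\end{proof}

The proofs of Eqs.~\eqref{eq:easy} and~\eqref{eq:hard} use only the properties of $\sigma$ listed at the start of this section. These chains therefore remain true when $\sigma[f]$ is replaced by $\|f-\E[f]\|_p$, for any $1\le p\le\infty$.

\section{Demonstration}\label{sec:examples}

Take $m=n$ qubits in the state $|0\rangle^{\otimes n}$ and rotate qubit $j$ by $\theta_j$ about the $x$ axis.

The global observable $Z^{\otimes n}$ gives $C=\prod_j\cos\theta_j$. Here $\sigma[C]=\sigma[\partial_jC]=2^{-n/2}$, so Lemma~\ref{lem:back} is tight. The minimum lies one unit below the mean, and all three phenomena occur.

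The local observable $\sum_jZ_j$ gives $C=\sum_j\cos\theta_j$. Now $\sigma[C]=\sqrt{m/2}$ and $\sigma[\partial_jC]=1/\sqrt2$, and none of them occurs. Equation~\eqref{eq:sigma} overestimates $\sigma[C]$ by a factor $2\sqrt m$. However, $\|C\|_\infty=m=\sum_j\|\partial_jC\|_\infty$, so as an inequality valid for all $p$ it is tight up to the factor $2$.

\section{Discussion}\label{sec:discussion}

The shift rule and the triangle inequality were already in use for showing that concentration implies a barren plateau. We have shown that they also suffice for the converse. Compared with Ref.~\cite{ahcc}, this removes the line integrals, the covariance estimates and the lemma on vanishing means. Compared with the later proofs, it removes the Fourier expansion and Parseval's theorem~\cite{napp}, and the single-gate variance calculation and its tensorization~\cite{miao}. The two chains use no orthogonality, which is why they hold in every $L^p$.

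The price is a polynomial factor. Our upper bound on $\Var[C]$ can exceed the one in Eq.~\eqref{eq:sharp} by up to $4m$. This does not affect Theorem~\ref{thm:main}, and the bounds of Ref.~\cite{ahcc} are still recovered in stronger form.

Finally, quantum mechanics enters only through Eq.~\eqref{eq:sinusoid}, which says that the cost is a sinusoid in each angle. This remains true when the $W_l$ are replaced by quantum channels that do not depend on $\thv$. All of the results therefore hold for such noisy circuits as well.

\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:axis}}\label{app:axis}

Adding $s$ to $\theta_j$ inserts $e^{-isH_j/2}=\cos(s/2)I-i\sin(s/2)H_j$ once in $U$, and its adjoint once in $U^\dagger$. The cost is therefore a quadratic form in $\cos(s/2)$ and $\sin(s/2)$, that is,
\begin{equation}\label{eq:sinusoid}
C(\thv+s\hat e_j)=\alpha+\beta\cos s+\gamma\sin s,
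\end{equation}
with real $\alpha,\beta,\gamma$ independent of $s$. Differentiating at $s=0$ gives $\gamma=\partial_jC(\thv)$, so
\begin{equation}
C(\thv+s\hat e_j)-C(\thv-s\hat e_j)=2\sin(s)\,\partial_jC(\thv).
\end{equation}
Set $s=t/2$ and apply $\sigma$. By translation invariance, the left side becomes $d(t\hat e_j)$. \qed

\section{Proof of Theorem~\ref{thm:forward}}\label{app:forward}

The triangle inequality and translation invariance give
\begin{equation}
d(\uv+\vv)\le\sigma[C(\thv+\uv+\vv)-C(\thv+\uv)]+\sigma[C(\thv+\uv)-C(\thv)]=d(\vv)+d(\uv).
\end{equation}
Hence $d(\vv)\le\sum_jd(v_j\hat e_j)$. Equation~\eqref{eq:d} follows from Lemma~\ref{lem:axis}, since $2|\sin(t/2)|\le\min(|t|,2)$.

For each fixed $\thv$, the average of $C(\thv+\vv)$ over a uniform $\vv$ is the constant $\E[C]$. Therefore
\begin{equation}
\sigma[C]=\sigma\big[\E_{\vv}[C(\thv+\vv)-C(\thv)]\big]\le\E_{\vv}[d(\vv)]\le\max_{\vv}d(\vv)\le2\sum_j\sigma[\partial_jC],
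\end{equation}
which is Eq.~\eqref{eq:sigma}.

Equation~\eqref{eq:fixed} follows from Eq.~\eqref{eq:d} with $\vv=L\hat e$, because $\sum_j|v_j|\le\sqrt m\,L$. The variance in Eq.~\eqref{eq:random} equals $2\Var[C]$, or $\Var[C]$ if $\thv_B$ is fixed, and $2\Var[C]\le8m^2F(n)\le\pi^2m^2F(n)=mL_{\max}^2F(n)$. \qed

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Subtracting a constant from $C$ preserves the form of Eq.~\eqref{eq:sinusoid}, so assume $\E[C]=0$. Let $V=\E[C^2]$, which we may take to be positive, and let $\E_j$ denote the average over $\theta_j$ alone. By Eq.~\eqref{eq:sinusoid} and the Cauchy--Schwarz inequality, at every point $\thv$,
\begin{equation}
C(\thv)^2=(\alpha+\beta)^2\le3\Big(\alpha^2+\frac{\beta^2}{2}+\frac{\gamma^2}{2}\Big)=3\,\E_j[C^2].
\end{equation}
Using this for $j=1,\dots,m$ in turn shows that $C^2\le3^mV$ everywhere, a special case of Nikol'skii's inequality~\cite{nikolskii}. Equation~\eqref{eq:tail} says that $P(C^2\ge x)\le G(n)/x$ for all $x>0$. Thus
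\begin{equation}
V=\int_0^{3^mV}P(C^2\ge x)\,dx\le\frac V3+\int_{V/3}^{3^mV}\frac{G(n)}{x}\,dx=\frac V3+(m+1)\,G(n)\ln3.
\end{equation}
Since $\frac32\ln3<2$, this gives $V\le2(m+1)G(n)$. \qed

\end{document}
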